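# When to Freeze: The Minimax Cost of Choosing the Warm-up Length in Federated Attention Training

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFrozen (Du et al., 2026) trains an attention model by federated averaging and then freezes its query/key block. Its best guarantee holds at an oracle warm-up length, which its authors replace by validation over a few fixed ratios. We determine, up to absolute constants, how many trial freezes are needed to compete with that oracle. With identical clients and small steps the answer is $\Theta(\sqrt{\kappa\Delta/\epsilon})$, however long training lasts. Here $\kappa$ is the ratio of smoothness to ridge parameter, $\Delta$ is the initial gap and $\epsilon$ is the tolerance. Client drift adds a term that is linear in the number of rounds $T$, and this term is also sharp when the effective step is at most $1/(L\sqrt T)$, with $L$ the smoothness constant. The upper bound is attained by spacing the trials by arc length along an observable part of the warm-up path. The lower bound covers all adaptive randomized procedures and holds in the linear-attention model of FedFrozen. Fixed ratios need a number of trials proportional to $T$ even without heterogeneity.

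## 1 Introduction

Federated averaging (McMahan et al., 2017) saves communication by taking several local steps per round, at the price of client drift on heterogeneous data (Karimireddy et al., 2020). Freezing part of the model can reduce both communication and drift. It also creates a decision that cannot be undone within the run, namely when to freeze.

Du et al. (2026) analyze this decision for attention. Their method, FedFrozen, trains the whole model for $\tau$ rounds and only the value block afterwards. Their Proposition 1 bounds the final error by a freezing bias, a decaying residual and a constant, and the minimizer of this bound defines an oracle warm-up length. The oracle is not observable during training, so they validate over a few ratios $\tau/T$. Their analysis does not say whether a few trials, chosen in this or any other way, can recover the oracle's guarantee.

Other freezing methods face the same question. AutoFreeze monitors changes in gradient norms (Liu et al., 2021), and SmartFreeze monitors cancellation among recent updates (Wu et al., 2024). Frozen FjORD (2026) selects its stage lengths by a sweep. Xiao et al. (2026) apply optimal stopping to a different decision, the number of local epochs. Lower bounds for federated averaging concern the optimization error of one run (Glasgow et al., 2022; Patel et al., 2026). We know of no earlier bound on the cost of selecting a freezing time.

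Several known ideas enter our proofs. The upper bound adapts the Łojasiewicz path-length argument (Bolte et al., 2010; Gupta et al., 2021). That argument needs a gradient-domination inequality, which the attention objective does not satisfy. We observe that the inequality does hold at the rounds where freezing can help. The lower bounds hide a bump, as is classical in global optimization (Nemirovski and Yudin, 1983). Here the bump must preserve convexity in the value block and must stay invisible while training passes through it. Our drift force is an instance of the dispersion effect of Lim et al. (2025). One construction borrows the stick–slip mechanism of Prandtl (1928) and the balance invariant of factorized models (S. Du et al., 2018).

We make three contributions. First, we give a selection rule that competes with the oracle, and we bound its number of trials. Second, we prove a matching lower bound in the tolerance, conditioning, step size, heterogeneity and horizon. In particular, no criterion based only on the history of parameters, losses and gradients can replace the oracle. Third, we show that a bounded number of fixed ratios can lose a constant fraction of the initial gap. The paper is theoretical and reports no experiments.

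**Notation:** $\|\cdot\|$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $O$, $\Theta$ and $\asymp$ hide only such constants.

## 2 Methodology

### 2.1 Problem Formulation

We use the model of Du et al. (2026). For a token matrix $H$ and a positive row-wise feature map $\varphi$, let
$$
O(H;\Phi,\theta)=\varphi(HW^Q)\varphi(HW^K)^\top HW^V,\qquad \Phi=(W^Q,W^K),\quad \theta=W^V .
$$
Client $k$ has weight $p_k$ and objective $F_k=\mathbb E_{(H,Y)\sim\mathcal D_k}\,\ell(O,Y)$. Put $f=\sum_kp_kF_k$. Adding $\frac\lambda2\|\theta\|^2$ gives $F_k^\lambda$ and $f_\lambda$. The profile is $h_\lambda(\Phi)=\min_\theta f_\lambda(\Phi,\theta)$, and $f_\lambda^\star=\inf f_\lambda$.

In one round, each client takes $E$ gradient steps of size $\eta$ on $F_k^\lambda$, and the server averages the results. Write $\gamma=\eta E$. Let $w^t=(\Phi^t,\theta^t)$, $0\le t\le T$, be the server iterates when nothing is frozen, and let $f_t=f_\lambda(w^t)$. *Freezing at $\tau$* means spending the remaining $T-\tau$ rounds on $\theta$ alone, starting from $w^\tau$. This is Phase 2, and $\mathcal E_\tau$ denotes its final value of $f_\lambda-f_\lambda^\star$.

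The oracle of Du et al. minimizes
$$
U_\tau=B_\tau+\rho^{T-\tau}R_\tau,\qquad B_\tau=h_\lambda(\Phi^\tau)-f_\lambda^\star,\quad R_\tau=f_\tau-h_\lambda(\Phi^\tau),\quad \rho=1-\tfrac34\gamma\lambda .
$$
We also allow $\tau=T$, which means never freezing, and set $U^\star=\min_\tau U_\tau$. Both $U_\tau$ and $\mathcal E_\tau$ are at least $B_\tau$.

A *selector* knows the model and the problem constants, but not the clients' data. It receives the *transcript* for free. This consists of all server and local iterates of the $T$ unfrozen rounds, with the clients' losses and gradients at those points. It may then make *trials*, adaptively and at random. A trial at $\tau$ reveals the entire frozen problem, that is, the functions
$$
\theta\mapsto\big(F_k(\Phi^\tau,\theta),\ \nabla F_k(\Phi^\tau,\theta)\big)\qquad\text{for all }k .
$$
These determine $U_\tau+f_\lambda^\star$ and the outcome of Phase 2. The selector finally outputs $\hat\tau$, and it *succeeds* if $U_{\hat\tau}\le2U^\star+2\epsilon$.

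### 2.2 Algorithm Design

Freezing can beat the best unfrozen iterate only where the value block is far from optimal. By strong convexity the gradient is large there, so the server moves quickly. Quick motion lowers the loss, which limits how much of it there can be. We therefore measure distance only during such rounds, and place a trial whenever enough distance has accumulated.

Let $L$ and $\zeta$ be the smoothness and dissimilarity bounds of Assumption 1 below. The *drift level* is $\delta=\eta(E-1)L\zeta$.

**Algorithm 1 (arc-length selection).**

1. Run $T$ unfrozen rounds. Record the losses $f_t$ and the speeds $a_t=\|w^{t+1}-w^t\|/\gamma$.
2. Choose $t_*\in\arg\min_tf_t$. Set $u_t=f_t-f_{t_*}+\epsilon/2$ and $r=\sqrt{\epsilon/(2L)}$.
3. Call round $t$ *marked* if $\lambda u_t\le2\max\{a_t,4\delta\}^2$.
4. Start with $\mathcal C=\{0,t_*\}$ and a counter at $0$. For each marked $t$ in increasing order, add $\gamma a_t$ to the counter. If the counter exceeds $r$, put $t+1$ in $\mathcal C$ and reset the counter.
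5. Make a trial at each element of $\mathcal C$, and output $\hat\tau\in\arg\min_{\tau\in\mathcal C}U_\tau$.

Beyond the unfrozen run, Steps 1–4 need one scalar from each client per round. In Step 5, $O((L/\lambda)\log(2+R_\tau/\epsilon))$ gradient steps on the value block evaluate $h_\lambda(\Phi^\tau)$ to within $\epsilon$.

## 3 Theoretical Analysis

We first bound the cost of Algorithm 1. We then show that no selector does better, and finally treat fixed ratios.

**Assumption 1.** For some $B_\theta$, with $\Omega=\{(\Phi,\theta):\|\theta\|\le B_\theta\}$:

- (A1) Each $F_k$ is convex in $\theta$, and all iterates of both phases lie in $\Omega$.
- (A2) $\|\nabla_\theta f\|\le\lambda B_\theta$ everywhere.
- (A3) Each $\nabla F_k^\lambda$ is $L$-Lipschitz on $\Omega$.
- (A4) $\sum_kp_k\|\nabla F_k-\nabla f\|^2\le\zeta^2$ on $\Omega$.
- (A5) $f_0-f_\lambda^\star\le\Delta$.

The hypotheses of Theorem 1 of Du et al. imply these conditions for finite $L,\zeta,\Delta$. In particular, their lower bound on $\lambda$ gives (A2). All our hard instances also satisfy their Assumption 1: the inputs are bounded, the feature map is smooth and bounded, and the loss is convex, smooth and Lipschitz.

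Let $\kappa=L/\lambda$ and $\sigma=\delta/\sqrt{\lambda\epsilon}$. The answer is expressed by two quantities:
$$
N_1=\frac1{\gamma\lambda}\log\Big(1+\gamma\sqrt{\lambda L\Delta/\epsilon}\Big),\qquad
N_2=\gamma T\sqrt{\lambda L}\,\min\{\sigma,\sigma^2\}.
$$
We always have $N_1\le\sqrt{\kappa\Delta/\epsilon}$, and the two sides have the same order when $\gamma^2\lambda L\Delta\le\epsilon$.

### 3.1 Upper Bound: Competing with the Oracle

**Theorem 1.** *Suppose that Assumption 1 holds and $\gamma L\le1/8$. For every $\epsilon>0$, Algorithm 1 satisfies*
$$
\sqrt{U_{\hat\tau}}\le\sqrt{U^\star}+\sqrt\epsilon,\qquad
\mathcal E_{\hat\tau}\le U_{\hat\tau}+\frac{4\delta^2}{3\lambda},\qquad
|\mathcal C|\le2+18N_1+64N_2 .
$$
*If $\sigma<1/8$ and $(f_t)$ is first nonincreasing and then nondecreasing, then $|\mathcal C|\le2+18N_1$.*

Without drift, the number of trials depends on neither $T$ nor the dimension, although the objective is nonconvex. The same is true under weak drift whenever the observed loss curve is U-shaped.

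### 3.2 Lower Bound: Both Terms Are Necessary

The lower bounds hold in the following regime, for a sufficiently large absolute constant $C$:
$$
\gamma L\le\tfrac18,\qquad \kappa\ge C,\qquad \Delta\ge C\epsilon,\qquad \gamma\lambda T\ge C\log(\Delta/\epsilon+\sigma^2). \tag{1}
$$
The last condition gives Phase 2 enough time to converge.

**Theorem 2.** *Fix $\lambda,L,\zeta,\Delta,\epsilon,\eta,E,T$ satisfying (1). Consider any selector that makes at most $m$ trials, and suppose that either*

*(a) $m\le cN_1$, or*

*(b) $\gamma L\sqrt T\le1$ and $m\le c\min\{T,N_1+N_2\}$.*

*Then there is a two-client linear-attention instance satisfying Assumption 1 on which*
$$
\min_\tau\mathcal E_\tau\le U^\star\le2\epsilon,\qquad\text{but}\qquad \Pr[B_{\hat\tau}\ge9\epsilon]\ge3/4 .
$$
*In case (a) the two clients are identical.*

The failure lies in the freezing bias, so further training of the value block cannot repair it. The case $m=0$ covers every rule computed from the transcript, even with hindsight. Within each hard family, the instances share one transcript and differ only in the length of one pair of tokens.

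Three mechanisms produce the bound. Without drift, the kernel travels while the value block is still converging. Under strong drift, local kernel updates hold the value block away from its optimum for the whole run, which gives the factor $\sigma$. Under weak drift, the loss is slowly pushed up and then falls quickly, many times over, which gives the factor $\sigma^2$.

**Corollary 1.** *Assume (1), and let $m^\star$ be the least trial budget with which some selector succeeds with probability at least $1/2$ on every instance satisfying Assumption 1. If $\delta=0$ or $\gamma L\sqrt T\le1$, then*
$$
m^\star\asymp\min\{T,\ N_1+N_2\}.
$$

One might hope to save communication by abandoning unpromising trials early. In the worst case this gains only a constant factor.

**Corollary 2.** *Assume (1) and $\delta=0$. Replace trials by Phase 2 runs from the checkpoints $w^\tau$. The selector may pause and resume these runs, and it sees the losses and gradients along them. The total number of Phase 2 rounds needed to succeed with probability $1/2$ on every instance is*
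$$
\Theta\Big(\frac{N_1}{\gamma\lambda}\log\frac\Delta\epsilon\Big).
$$

### 3.3 Fixed Warm-up Ratios

**Theorem 3.** *Assume (1). For every set $\mathcal G$ of at most $c\gamma LT$ rounds fixed before training, there is an instance with identical clients, satisfying Assumption 1, on which $U^\star\le\epsilon$ and $B_\tau\ge\Delta/3$ for all $\tau\in\mathcal G$.*

Thus, for identical clients and a tolerance that is a small constant fraction of $\Delta$, fixed ratios need order $\gamma LT$ trials or more, while Algorithm 1 needs $O(\sqrt\kappa)$. The transcript cannot identify the right round, but it does identify where to look.

## 4 Conclusion

The oracle warm-up length of FedFrozen can be replaced by a data-driven choice, up to a factor of two and an additive tolerance. The minimax cost is $\Theta(\min\{T,N_1+N_2\})$ trial freezes. The first term pays for the initial descent and the second for client drift.

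The results concern full participation and exact gradients, as in Du et al. The hard instances use a designed feature map and loss, so they limit what those assumptions can guarantee and do not describe typical data. The upper bound holds for all $T$, but we prove that its drift term is sharp only for $T\le(\gamma L)^{-2}$. Longer horizons remain open.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *For all $t,\tau$, we have $\sqrt{B_t}\le\sqrt{B_\tau}+\sqrt{L/2}\,\|w^t-w^\tau\|$. If $t\le\tau$, the same inequality holds with $U$ in place of $B$.*

*Proof.* By (A2) and $L\ge\lambda$, a gradient step of size $1/L$ on $f_\lambda$ maps $\Omega$ into itself. Hence $\|\nabla f_\lambda\|^2\le2L(f_\lambda-f_\lambda^\star)$ on $\Omega$. Together with (A3), this gives
$$
f_\lambda(w')-f_\lambda^\star\le\Big(\sqrt{f_\lambda(w)-f_\lambda^\star}+\sqrt{L/2}\,\|w'-w\|\Big)^2\qquad(w,w'\in\Omega). \tag{2}
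$$
By (A2), the minimizer $\theta^\circ$ of $f_\lambda(\Phi^\tau,\cdot)$ has norm at most $B_\theta$. Applying (2) to $(\Phi^\tau,\theta^\circ)$ and $(\Phi^t,\theta^\circ)$ proves the first claim.

Let $q=\rho^{T-\tau}$. For $t\le\tau$ we have $U_t\le(1-q)B_t+q(f_t-f_\lambda^\star)$, with equality at $t=\tau$. The second claim follows from the first, from (2), and from Minkowski's inequality. ∎

The next lemma is a standard drift estimate. Write $G_t=\nabla f_\lambda(w^t)$.

**Lemma 2.** *Every round satisfies*
$$
\|G_t\|\le\tfrac87(a_t+\delta),\qquad f_{t+1}\le f_t-\tfrac38\gamma\|G_t\|^2+\gamma\delta^2 .
$$
*If $a_t\ge4\delta$, then $f_{t+1}\le f_t-\gamma a_t^2/2$. Moreover, $\mathcal E_\tau\le U_\tau+4\delta^2/(3\lambda)$ for every $\tau$.*

*Proof.* By (A3) and induction on $j$, the gradient of client $k$ changes during its first $j$ local steps by at most
$$
\big((1+\eta L)^j-1\big)\|\nabla F_k^\lambda(w^t)\|\le2j\eta L\|\nabla F_k^\lambda(w^t)\| .
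$$
Averaging over $j<E$ and over $k$ gives $w^{t+1}=w^t-\gamma(G_t+b)$, where
$$
\|b\|\le\eta(E-1)L(\zeta+\|G_t\|)\le\delta+\|G_t\|/8 .
$$
The bound on $\|G_t\|$ follows from $\|G_t\|\le a_t+\|b\|$. Smoothness gives $f_{t+1}\le f_t-\frac\gamma2\|G_t\|^2+\frac\gamma2\|b\|^2$, which yields the second inequality.

If $a_t\ge4\delta$, then $\|b\|\le\frac37a_t$. Therefore
$$
f_{t+1}-f_t\le-\gamma a_t^2+\gamma a_t\|b\|+\tfrac1{16}\gamma a_t^2\le-\gamma a_t^2/2 .
$$

The second inequality also applies to the frozen problem, which is $\lambda$-strongly convex. So each Phase 2 round takes a residual $R$ to at most $\rho R+\gamma\delta^2$. Summing the geometric series proves the last claim. ∎

**Lemma 3.** *If $h_\lambda(\Phi^{t+1})\le f_{t_*}-\epsilon/2$, then round $t$ is marked.*

*Proof.* Put $\bar a=\max\{a_t,4\delta\}$. Lemma 2 gives $\|G_t\|\le\frac{10}7\bar a$. By (A3),
$$
\|G_{t+1}\|\le1.6\,\bar a,\qquad f_t-f_{t+1}\le1.5\,\gamma\bar a^2 .
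$$
The hypothesis says that $R_{t+1}\ge u_{t+1}$, and strong convexity gives $\|G_{t+1}\|^2\ge2\lambda R_{t+1}$. Hence $\lambda u_t\le(1.28+1.5\gamma\lambda)\bar a^2\le2\bar a^2$. ∎

We can now prove Theorem 1.

*Accuracy.* Fix $\tau$ and put $M=\sqrt{f_{t_*}-f_\lambda^\star}$. If $M\le\sqrt{U_\tau}+\sqrt\epsilon$, the candidate $t_*$ suffices, because $U_{t_*}\le M^2$.

Otherwise $M>\sqrt{B_\tau}+\sqrt\epsilon$. By Lemma 1, every $t\ge1$ with $\|w^t-w^\tau\|\le r$ satisfies
$$
B_t\le(M-\sqrt\epsilon/2)^2\le M^2-\epsilon/2 .
$$
By Lemma 3, round $t-1$ is marked for each such $t$.

Let $\tau'$ be the largest index at most $\tau$ that the counter added to $\mathcal C$, or $0$ if there is none. The marked rounds in $[\tau',\tau)$ have total length at most $r$. Suppose that $\tau'<t\le\tau$ and all rounds in $[t,\tau)$ are marked. Then $\|w^t-w^\tau\|\le r$, so round $t-1$ is marked too. Backward induction from $t=\tau$ gives $\|w^{\tau'}-w^\tau\|\le r$, and Lemma 1 gives $\sqrt{U_{\tau'}}\le\sqrt{U_\tau}+\sqrt\epsilon/2$. The bound on $\mathcal E_{\hat\tau}$ is in Lemma 2.

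*Counting.* The number of resets is at most the sum of $\min\{1,\gamma a_t/r\}$ over the marked rounds. Define
$$
N(u)=\frac{\log(1+\gamma\sqrt{\lambda Lu/\epsilon})}{\gamma\lambda},\qquad\text{so that}\qquad
N'(u)=\frac1{2(\sqrt{\lambda\epsilon u/L}+\gamma\lambda u)} .
$$
This function is increasing and concave, with $N(0)=0$ and $N(\Delta)=N_1$. Put $\tilde u_t=u_t+\delta^2/\lambda$.

A marked round with $a_t\ge4\delta$ has $\lambda\tilde u_t\le(1.5a_t)^2$. By concavity and Lemma 2,
$$
N(\tilde u_t)-N(\tilde u_{t+1})\ge\frac{\gamma a_t^2/2}{4.5\,a_t(r+\gamma a_t)}\ge\frac1{18}\min\{1,\gamma a_t/r\}.
$$
In every round, $\tilde u_t\ge\epsilon(\frac12+\sigma^2)$, and so
$$
N(\tilde u_{t+1})-N(\tilde u_t)\le\gamma\delta^2N'(\tilde u_t)\le\frac{\gamma\sqrt{\lambda L}\,\sigma^2}{2\sqrt{1/2+\sigma^2}}\le\frac{N_2}T .
$$
Subadditivity gives $N(\tilde u_0)-N(\tilde u_t)\le N_1$ for all $t$. By telescoping, the marked rounds with $a_t\ge4\delta$ contribute at most $18(N_1+N_2)$.

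A marked round with $a_t<4\delta$ requires $\lambda\epsilon/2\le32\delta^2$, that is, $\sigma\ge1/8$. Each such round contributes at most $4\gamma\delta/r=4\sqrt2\,\gamma\sqrt{\lambda L}\,\sigma\le46N_2/T$. This proves the general count.

If $\sigma<1/8$, every marked round has $a_t\ge4\delta$ and strictly lowers the loss. For a U-shaped curve we therefore telescope over the nonincreasing part alone, and obtain $18N_1$. ∎

### A.2 Proof of Theorem 2

**Scaling.** Divide the tokens by $b$, multiply $\ell$ by $ab^2$ and $\lambda$ by $a$, and divide $\eta$ by $a$. This rescales the trajectory by $b$. It multiplies $L$ by $a$, $\zeta$ by $ab$, and all losses by $ab^2$, and it preserves (1), $N_1$ and $N_2$. We may therefore take $\lambda=1$ and prescribe one of $\Delta$ and $\zeta$. By (1), $L$ is then large and $\gamma\le1/(8L)$ is small.

**A template.** Let $I=[2,4]$. Fix smooth functions $\iota,\beta:\mathbb R\to[0,1]$. The cutoff $\iota$ is supported in $(1,5)$ and equals $1$ on $I$. The bump $\beta$ is supported in $(-1,1)$, and $\beta(0)=1$.

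Let $P,Q:\mathbb R\to[0,10]$ be smooth and supported in $(1,5)$. Assume that $P^2\le1+Q^2$ and that their first two derivatives are bounded by absolute constants. For $\Lambda\ge100$, set
$$
\chi(u)=P(|u|)+\tfrac1{10}Q(|u|/10)+\beta(|u|-\Lambda),\qquad \varphi=1+\chi .
$$
Take $W^Q,W^K,\theta\in\mathbb R^3$. Each of two equally weighted clients holds one sample. The labels are $+$ and $-$, and both samples consist of the ten tokens
$$
0,\quad \mathbf e_3,\quad \pm\omega\mathbf e_1,\quad \pm10\omega\mathbf e_1,\quad \pm\xi\omega\mathbf e_1,\quad \pm\mathbf e_2,
$$
where $\omega\ge1$ and $0\le\xi\le\Lambda$. Define
$$
x=\omega W_1^Q,\qquad y=W_2^Q,\qquad v=\varphi(W_3^K)\,\theta_3/\max\varphi .
$$
Since $\varphi$ is even, opposite tokens cancel in $\varphi(HW^K)^\top H\theta$. The output at a token $h$ is therefore $(1+\chi(\langle h,W^Q\rangle))\,v\max\varphi$. As $\chi(0)=0$, both $v$ and each $\chi(\langle h,W^Q\rangle)v$ are linear functionals of $O$ that do not depend on $\xi$.

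For $\nu\in[0,1]$, $\mu\ge0$ and a sign $s$, we may thus define the loss by
$$
\ell(O,\pm)=\tfrac12-\chi(x)v+\mathrm{Hub}\big(10\chi(10x)v\big)+\psi\big(\nu-s(\chi(x)v-1)-4\nu\chi(\xi x)v\big)\pm\mu(\chi(y)-3)v .
$$
Here $\mathrm{Hub}(0)=\psi(0)=0$. The derivative $\mathrm{Hub}'$ clips its argument to $[-10,10]$, and $\psi'$ clips its argument to $[0,\nu]$. This loss is convex, smooth and Lipschitz in $O$. We take $\omega=1$ whenever $\nu>0$.

**Lemma 4.** *We have $f_\lambda\ge0$ everywhere, and (A2) holds with $B_\theta=2000$. There is an absolute $c_0\in(0,1/10]$ such that, if $\omega^2,\mu,\nu^2\Lambda^2\le c_0L$, then (A3) holds and (A4) holds with $\zeta=L$. If $\mu=0$, (A4) holds with $\zeta=0$.*

*Proof.* Put $P_x=\chi(x)$ and $Q_x=10\chi(10x)$. For $1<|x|<5$ these equal $P(|x|)$ and $Q(|x|)$, and otherwise $P_x\le1$. So $P_x^2\le1+Q_x^2$ for all $x$.

The $\mu$ terms cancel in $f$. Also $\psi\ge0$ and $\|\theta\|\ge|v|$. Hence
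$$
f_\lambda\ge\tfrac12+\tfrac12v^2-P_xv+\mathrm{Hub}(Q_xv).
$$
The right side is convex in $v$. It is stationary at $v=P_x/(1+Q_x^2)$, where $|Q_xv|<1$. Its value there is $\frac12(1-P_x^2/(1+Q_x^2))\ge0$.

The bound $\chi\le10$ gives $\|\nabla_\theta f\|\le2000$. The first two derivatives of $\chi$ are bounded independently of $\Lambda$. On $\Omega$, when $\nu>0$, the argument of $\psi$ has gradient $O(1+\nu\Lambda)$ and Hessian $O(1+\nu\Lambda^2)$. Since $\psi'$ is $1$-Lipschitz and at most $\nu$, the $\psi$ term is $O(1+\nu^2\Lambda^2)$-smooth. The other terms are $O(\omega^2+\mu)$-smooth, and $\|\nabla F_\pm-\nabla f\|=O(\mu)$. ∎

We always initialize with $\theta_1=\theta_2=0$, $y=3$ and $W_3^K\in\arg\max\varphi$. Then $v=\theta_3$, and only $x,y,v$ move, because all other partial derivatives vanish.

For the rest of this subsection, take
$$
\nu^2=40\epsilon,\qquad \Lambda=\sqrt{c_0L}/\nu,\qquad P(x)=\iota(x)\,x,\qquad Q(x)=\iota(x)\sqrt{x^2-1+2V(x)} .
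$$
The potential $V:\mathbb R\to[0,1]$ is smooth and supported in $I$, with $|V'|,|V''|\le C$. In each construction $\nu$ will be small, and $\Lambda\ge\max\{100,1/\nu\}$. For $x,y\in I$ and $|v|\le2$, writing $e=xv-1$, we have
$$
F_\pm^\lambda=\tfrac12e^2+V(x)v^2+\psi\big(\nu-se-4\nu\chi(\xi x)v\big)\pm\mu(y-3)v . \tag{3}
$$

The *reference instance* has $\xi=0$. The instance *centered at* $\bar x\in I$ has $\xi=\Lambda/\bar x$. For that instance and $x\in I$, we have $\chi(\xi x)=\beta(\Lambda(x/\bar x-1))$. This function and its derivative vanish outside the *window* $\{x:|x-\bar x|<4/\Lambda\}$.

**Lemma 5.** *Suppose that the reference run has the following properties.*

1. *The initial loss is at most $\Delta$. All iterates have $x,y\in I$ and $v\in[1/4,1]$. Server iterates have $y=3$.*
2. *There are $n$ server iterates, at rounds at most $T/2$ and with loss at most $\Delta+\delta^2$, whose $x$-coordinates $\bar x_i$ have disjoint windows and satisfy $V(\bar x_i)\le\nu^2/10$.*
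3. *Every server or local iterate in one of these windows has $se\ge\nu$.*

*Then the $n$ centered instances satisfy Assumption 1 and $\min_\tau\mathcal E_\tau\le U^\star\le2\epsilon$. For every selector with $m$ trials, one of them has $\Pr[B_{\hat\tau}<9\epsilon]\le(m+1)/n$.*

*Proof.* Fix $i$. Outside window $i$, the centered and reference instances have the same values and gradients on $x\in I$. At iterates inside the window, the argument of $\psi$ is nonpositive in both instances. So their transcripts agree.

At $y=3$ the two frozen objectives coincide. Phase 2 is then plain gradient descent. It stays in $\Omega$ by (A2), and $\mathcal E_\tau\le U_\tau$ by the argument of Lemma 2. Lemma 4 and property 1 give the rest of Assumption 1.

At $x=\bar x_i$, $y=3$ and $v=1/\bar x_i$, the value of (3) is $V(\bar x_i)/\bar x_i^2\le\epsilon$. Thus $0\le f_\lambda^\star\le\epsilon$, and (1) gives
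$$
U^\star\le\epsilon+\rho^{T/2}(\Delta+\delta^2)\le2\epsilon .
$$
Now take a server kernel outside window $i$. Its optimal $v$ lies in $(-2,2)$ by convexity, since (3) is larger at $v=\pm2$ than at $v=1/x$. Therefore
$$
h_\lambda\ge\min_e\big\{\tfrac12e^2+\psi(\nu-se)\big\}=\nu^2/4=10\epsilon,
$$
and its freezing bias is at least $9\epsilon$.

Fix the selector's randomness and run it on the reference instance. Its trials and output meet at most $m+1$ windows. On an instance centered in any other window, it receives the same answers and outputs a round outside that window. Averaging over a uniform $i$ and over the randomness finishes the proof. ∎

**The reference dynamics.** Put $z=\mp\mu(y-3)$ for client $\pm$, and let $g=e-s\psi'(\nu-se)$. By (3), one local step of either client is
$$
x^+=x-\eta(gv+V'v^2),\qquad v^+=v-\eta(gx+2Vv-z),\qquad z^+=z+\eta\mu^2v . \tag{4}
$$
The clients therefore have equal $(x,v,z)$. Averaging preserves $x$ and $v$, and resets $y$ to $3$ and $z$ to $0$.

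Let $D=\eta(E-1)\mu^2$. While $v\in[1/4,1]$, we have $|y-3|\le\gamma\mu\le1$, and the $E$ values of $z$ used in a round satisfy
$$
0\le z\le D,\qquad \eta\textstyle\sum z\ge\gamma D/8 . \tag{5}
$$
Since $e^+-e=v(x^+-x)+x^+(v^+-v)$, we also have
$$
e^+=e-\eta\big(\alpha g+V'v^3+x^+(2Vv-z)\big),\qquad \alpha=v^2+xx^+\in[4,17]. \tag{6}
$$
The ranges claimed below are verified together by induction over local steps. In each case $x$ stays in $[2.5,3.5]$ and moves by less than $1/2$ per step, so $x^+\in I$ whenever (6) is used.

We now prove Theorem 2 by giving three constructions.

**Construction 1: identical clients.** Normalize $\Delta=1/2$, so that $\nu$ is small by (1). Take $V=0$, $\mu=0$ and $s=1$. Start at $x=3$ and $e=1$.

For $e\ge0$ we have $g=\min\{e,2e-\nu\}$. By (6), $e$ decreases to $\nu/2$. By (4),
$$
\frac{x-x^+}{e-e^+}=\frac v\alpha\in\Big[\frac1{68},\frac14\Big]. \tag{7}
$$
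Hence $x\in[2.75,3]$ and $v\in[1/4,1]$ throughout. The server values satisfy $e_{t+1}\ge(1-17\gamma)e_t$. They also satisfy $e_t\le\exp(-4\gamma t)$ as long as $e_t\ge\nu$.

Let $t_1=0$, and let $t_{i+1}$ be the first round with $e_t\le e_{t_i}-544/\Lambda$, continuing the recursion past $T$ if necessary. Let $n$ be the number of indices $i$ with $e_{t_i}\ge\sqrt\nu$. The round $t_{n+1}$ exists because $\sqrt\nu-544/\Lambda>\nu$.

We center the windows at rounds $t_1,\dots,t_n$. These rounds are at most $T/2$ by (1). By (7), the windows are disjoint, and every iterate in them has
$$
e\ge\sqrt\nu-272/\Lambda\ge\sqrt\nu/2\ge\nu . \tag{8}
$$
So Lemma 5 applies.

To count the windows, put $b_i=544/\Lambda+17\gamma e_{t_i}$. Then $e_{t_i}-e_{t_{i+1}}\le b_i$, and so $b_{i+1}\ge(1-17\gamma)b_i$. With $M=\gamma\Lambda/32\le1/\nu$, we obtain
$$
(1-17\gamma)^n\le\frac{b_{n+1}}{b_1}\le\frac{1+M\sqrt\nu}{1+M}\le(1+M)^{-1/4}.
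$$
The last step uses $1+M\sqrt\nu\le(1+M)^{3/4}$. This holds at $M=0$ and at $M=1/\nu$, and hence between them by concavity. Therefore
$$
n\ge\frac{\log(1+\gamma\Lambda/32)}{136\gamma}\ge cN_1 .
$$
Since $N_1\ge\sqrt\kappa/2$, we have $n\ge8$. If $m\le n/8$, then $(m+1)/n\le1/4$. This proves (a).

For (b), we may assume $\delta>0$. It suffices to show that $N_2\le CN_1$ or to find $n\ge c\min\{T,N_2\}$ windows, since we can then use the larger family. Normalize $\zeta=L$, so that $\delta=\eta(E-1)L^2$. Choosing $\mu\le c_0L$ realizes any $D\le c_0^2\delta$. The hypothesis $\gamma L\sqrt T\le1$ and (1) give
$$
D\le\gamma TD\le c_0^2\le1/100 .
$$

**Construction 2: strong drift, $c_0^2\delta\ge544\nu$.** Take $D=c_0^2\delta$, $V=0$ and $s=1$. Start at $x=3$ and $e=4\nu$. The initial loss is $320\epsilon\le\Delta$.

While $e\ge\nu$, equation (6) reads $e^+=(1-\eta\alpha)e+\eta x^+z$. By (5), $e\le D$ is preserved. Also $e\ge e_t/2$ within round $t$, and
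$$
e_{t+1}\ge(1-17\gamma)(e_t+\gamma D/4)\ge(1-17\gamma)e_t+\gamma D/8 .
$$
The last affine map has fixed point $D/136\ge4\nu$. So $e_t\ge4\nu$ for all $t$, and $e\ge2\nu$ at every step. Moreover $e_t\ge D/272$ for $t\ge1/\gamma$. The server loss never exceeds $D^2/2$.

By (4), $x$ decreases by at most $\gamma D$ per round, so it stays in $[2.99,3]$. From round $T/4$ onward, it decreases by at least $\gamma D/2176$ per round. Take every $\lceil C/(\gamma D\Lambda)\rceil$-th round in $[T/4,T/2]$. Since $D\Lambda\asymp\sqrt L\,\sigma$, Lemma 5 applies with
$$
n\ge c\min\{T,\gamma TD\Lambda\}\ge c\min\{T,N_2\}.
$$

**Construction 3: weak drift, $c_0^2\delta<544\nu$.** Take $D=c_0^2\delta/544<\nu$, and put $J=\gamma TD^2/\nu^2$. Then $N_2\le CJ\sqrt L$. Let $C_1$ be an absolute constant that is large compared with the other constants in this construction. If $J\le C_1$, then $N_2=O(\sqrt L)=O(N_1)$ and we are done. Otherwise,
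$$
\nu\le\nu^2/D\le\gamma TD/C_1\le1/C_1 . \tag{9}
$$

*The potential.* Let $A=10^4$. The potential $V$ consists of disjoint teeth. Read from right to left, a tooth rises from $0$ with $-D/1000\le V'\le0$, and then returns to $0$ with $0\le V'\le A\nu$. Its steep side contains a *chute* $[b,b+3A\nu]$ on which $V'=A\nu$, with $V(b)=\nu^2/20$.

Build the two sides from translates of $\nu^2V_1(x/\nu)$ and $\nu^2V_2(Dx/\nu^2)$, for fixed smooth step profiles $V_1,V_2$ of equal height. Then $V\le C\nu^2$, $|V''|\le C$, and a tooth has width at most $C\nu^2/D$. Put $X=\gamma TD/2000$ and place at least $cJ$ teeth in $[3-2X,3-X]$.

Take $s=-1$, and start at $x=3$ and $e=0$. The initial loss is $20\epsilon\le\Delta$.

*Ranges.* We claim that
$$
|x-3|\le0.1,\qquad -A\nu/10\le e\le6\nu,\qquad\text{and hence}\quad v\in[0.3,0.4].
$$
We have $e\le g\le e+\nu$, and (9) gives $2V\le D<\nu$. By (6),
$$
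\big|e^+-(1-\eta\alpha)e+\eta V'v^3\big|\le21\eta\nu . \tag{10}
$$
Since $\alpha\ge4$ and $-\nu\le V'v^3\le0.064A\nu$, this preserves both bounds on $e$. By (4), every step has $|x^+-x|\le A\nu\eta$ and $|v^+-v|\le C\nu\eta$.

*Progress.* Let $\Gamma=(v^2-x^2)/2$. The terms in $g$ cancel to first order, so (4) and (9) give
$$
\big|\Gamma^+-\Gamma-\eta(zv+xv^2V')\big|\le C\eta\nu^2\le\eta D/1000 .
$$
Every step thus changes $\Gamma$ by at least $\eta(0.3z-D/500)$. By (5), every round increases it by at least $\gamma D/40$. A step taken outside the teeth increases it by at most $\eta D$.

Moreover, $\Gamma=(x^{-2}-x^2)/2+O(\nu)$, and the function $(x^{-2}-x^2)/2$ has slope in $[-4,-2]$ on $[2.5,3.5]$. It follows that
$$
3-2X-\gamma TD-O(\nu)\le x\le3+O(\nu),
$$
where the lower bound comes from summing since the last step with $x\ge3-2X$. This closes the induction on the ranges. At round $\lfloor T/2\rfloor$, (9) gives
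$$
x\le3-\gamma TD/480+O(\nu)<3-2X .
$$
So every tooth has been crossed by then.

*Inside a chute.* Here $x-x^+=\eta v(g+A\nu v)>0$. The iterate therefore crosses the chute monotonically. Afterwards it can re-enter only the part $[b,b+A\nu\eta]$.

Before reaching $[b,b+\nu]$, it takes at least $1/\eta$ steps in the chute. For every step in the chute, (10) and $Av^3\ge270$ give
$$
e^++10\nu\le(1-\eta\alpha)(e+10\nu).
$$
So $e+10\nu\le16\nu\exp(-4)$, and in particular $se\ge\nu$, during the first crossing of $[b,b+\nu]$.

Consider the interval $[b+\nu/(40A),\,b+\nu/(20A)]$. On it $V\le\nu^2/10$. For large $L$ it is disjoint from $[b,b+A\nu\eta]$, so it is visited only during the first crossing. Server iterates cross it in increments of at most $A\nu\gamma\le1/\Lambda$, with loss $O(\nu^2)\le\Delta$. It therefore contains at least $c\nu\Lambda\ge c\sqrt L$ disjoint windows centered at server iterates.

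Summing over the teeth, Lemma 5 applies with $n\ge cJ\sqrt L\ge cN_2$. This proves (b). ∎

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, the upper bound follows from Theorem 1 or from trying all $T+1$ rounds. The lower bound is Theorem 2, because on its instances $2U^\star+2\epsilon\le6\epsilon<9\epsilon$. ∎

For Corollary 2, the loss is nonincreasing when $\delta=0$, so $R_\tau\le\Delta$. Hence $O((\gamma\lambda)^{-1}\log(\Delta/\epsilon))$ Phase 2 rounds evaluate $h_\lambda(\Phi^\tau)$ to within $\epsilon$. Running Algorithm 1 with tolerance $\epsilon/2$ gives the upper bound.

For the lower bound, use Construction 1. By (8), a checkpoint in a window has $e\ge\sqrt\nu/2$. While $e\ge\nu$, each Phase 2 round multiplies $e$ by at least $1-16\gamma$. So the $\psi$ term stays inactive for $S\ge c\gamma^{-1}\log(\Delta/\epsilon)$ rounds, and a run of at most $S$ rounds looks the same on all the instances. A selector with a budget of $S'$ rounds exceeds $S$ rounds at no more than $S'/S$ checkpoints. The last paragraph of the proof of Lemma 5 now applies with $m=S'/S$. ∎

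### A.4 Proof of Theorem 3

Normalize $\lambda=1$ and $\Delta=3/8$. Use the template with $\nu=\mu=\xi=0$, $\Lambda=100$ and $\omega^2=c_0L$. Define
$$
q(x)=\tfrac14+\tfrac18\cos\tfrac{\pi(x-2)}2,\qquad
S(x)=1-2q-\beta(2x-6)\big(\sqrt{2q}-2q\big),
$$
$$
P=10\,\iota S,\qquad Q=\iota\sqrt{100(2q+2S-1)-1}.
$$
Since $2q\le1-S\le\sqrt{2q}$, we have $S\in[0.13,0.75]$ and $S^2\le2q+2S-1\le0.75$. The first of these two inequalities is an equality at $x=3$. Thus $P$ and $Q$ are admissible, and $h_\lambda=0=f_\lambda^\star$ at $x=3$.

For $x\in I$ and $|v|\le1$,
$$
f_\lambda=\tfrac12(2q+2S-1)(10v)^2-10Sv+\tfrac12 ,
$$
which equals $q(x)$ at $v=1/10$. For $x\in I\setminus(2.5,3.5)$, it simplifies to
$$
f_\lambda=q+\tfrac12(1-2q)(10v-1)^2 . \tag{11}
$$
So $h_\lambda=q\ge\Delta/3$ there.

Start at $v=1/10$ and $x_0\in[2,2.5]$. A local step is $x^+=x-\eta\omega^2\partial_xf_\lambda$ and $v^+=v-\eta\partial_vf_\lambda$. By (11), $v$ is constant and $x$ is nondecreasing while $x\le2.5$.

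On $[2.5,3.5]$ we have $-0.2\le q'\le-0.1$. Hence $-1\le\partial_xf_\lambda\le-1/20$ there, as long as $|v-1/10|\le c$. The interval is crossed in at most $21/(\eta\omega^2)$ steps. During these steps $v$ moves by $O(1/L)$, so the condition on $v$ persists. After the crossing, (11) shows that $|v-1/10|$ does not increase and $x$ does not decrease. Also $x\le4$, because $|q'(x)|\le4-x$.

The crossing therefore lasts at most $S_0=\lceil C/(\gamma L)\rceil\le T/4$ rounds. If $|\mathcal G|\le c\gamma LT$, some $\tau\in[T/4,T/2]$ is more than $S_0$ rounds away from every element of $\mathcal G$.

The coordinate $x_\tau$ is continuous in $x_0$. It equals $2$ when $x_0=2$ and exceeds $3$ when $x_0=2.5$. Choose $x_0$ so that $x_\tau=3$. Then $B_\tau=0$, and so $U^\star\le\rho^{T/2}\Delta\le\epsilon$. Every round in $\mathcal G$ has $x\in I\setminus(2.5,3.5)$, and hence freezing bias at least $\Delta/3$. ∎
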